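# The complexity of the two-machine cross-docking problem with bounded degrees and machine-dependent durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization on two machines when every precedence constraint leads from an operation of the first machine to an operation of the second. Let first-machine operations have duration $a$ and at most $d$ successors, and let second-machine operations have duration $b$ and at most $r$ predecessors. We determine the complexity for every fixed choice of these parameters. If $a\ge(d-1)b$ or $b\ge(r-1)a$, the problem is solvable in linear time. Otherwise it is strongly NP-hard, and it has no polynomial-time approximation scheme unless SAT has randomized subexponential-time algorithms. For unit durations we also give an exact algorithm whose running time is $2^k$ times a polynomial, where $k$ is the number of operations with more than two successors.

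**Keywords:** cross-docking, schedule, partial order, polynomial solvability, NP-hardness.

## Introduction

At a cross-docking terminal, goods pass from inbound to outbound vehicles without being put into storage; see the survey [3]. In the simplest model, one crew unloads $n$ deliveries and another assembles $m$ orders. An order has to wait for every delivery it draws on. Treating the crews as machines and minimizing the finishing time gives the problem $F2|CD|C_{\max}$.

When deliveries and orders are matched one to one, this is Johnson's problem [8]. In general it is strongly NP-hard, even for unit durations [5]. Prot and Rapine [11] studied approximation algorithms, including ones based on connected components and on subgraphs of bounded degree. The closest work to ours is that of Romanova [13]. She proved that the unit-duration problem is solvable in time $O(m^2\log m+mn)$ on the class $D_2$, where each first-machine operation has exactly two successors.

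The problem is equivalent to minimizing the maximum cumulative cost, or budget [1], on a bipartite order. Rafiey, Kinne, Maňuch and Rafiey [12] gave an exact algorithm with exponential factor $2^{n+m}$ and polynomial algorithms for several graph classes. They set the goal of characterizing the tractable classes. Gottschau, Happach, Kaiser and Waldmann [7] solved the convex bipartite case and showed that the budget is NP-hard to approximate. That hardness of approximation does not transfer to the makespan, which exceeds the budget by the whole load of the second machine.

This paper extends Romanova's theorem to a complete classification by degree bounds $d,r$ and machine-dependent durations $a,b$ (Theorem 3). The problem is solvable in linear time if

$$a\ge(d-1)b\quad\text{or}\quad b\ge(r-1)a. \tag{1}$$

In every other case it is strongly NP-hard, and it has no polynomial-time approximation scheme (PTAS) unless SAT has randomized subexponential-time algorithms. The class $D_2$ lies exactly on the boundary: it becomes hard with three successors in place of two, and also for any fixed durations $b>a$.

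We extend the positive result in two further ways. A version of (1) suffices for arbitrary durations (Theorem 1). For unit durations, $O(\log(n+m))$ first-machine operations may have any number of successors (Theorem 2).

## 1. Problem statement

Machine $M_1$ performs a set $V_1$ of $n$ operations, and machine $M_2$ performs a set $V_2$ of $m$ operations. Operation $v$ has a positive rational duration $p_v$, and $p(U)=\sum_{v\in U}p_v$. A machine performs one operation at a time, without interruption. The precedence graph $G=(V,E)$ has vertex set $V=V_1\cup V_2$ and arcs $E\subseteq V_1\times V_2$. An arc $(u,v)$ requires $u$ to be finished when $v$ starts. We seek a schedule of minimum length $C^*_{\max}$.

Write $S_u$ for the successors of $u\in V_1$ and $T_v$ for the predecessors of $v\in V_2$. Let $a,b$ be positive integers and $d,r\in\{1,2,\dots,\infty\}$. The class $D(d,r;a,b)$ consists of the instances with

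$$p_u=a,\quad |S_u|\le d\quad(u\in V_1),\qquad p_v=b,\quad |T_v|\le r\quad(v\in V_2).$$

A set $U\subseteq V$ is *closed* if it contains all predecessors of its elements. Its *weight* is
$$w(U)=p(U\cap V_1)-p(U\cap V_2).$$
From now on, an *order* of $G$ is a listing of $V$ whose prefixes are all closed. Its *height* is the largest weight of a prefix, including the empty prefix. Let $h(G)$ be the minimum height of an order. Note that $h(G)\ge\max\{0,w(V)\}$.

The following link with cumulative cost is standard.

**Lemma 1.** *We have $C^*_{\max}=p(V_2)+h(G)$. An order of minimum height yields an optimal schedule in linear time.*

**Proof:** Given an order of height $h$, let both machines follow it without idling, $M_1$ from time $0$ and $M_2$ from time $h$. If $U$ is the prefix before $v\in V_2$, then $v$ starts at time $h+p(U\cap V_2)\ge p(U\cap V_1)$, so its predecessors are finished. Also $p(V_1)\le h+p(V_2)$. The schedule is therefore feasible and ends by time $h+p(V_2)$.

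Conversely, take a schedule of length $C$. Label each operation of $V_1$ by its completion time and each operation of $V_2$ by its start time. Sorting by label, with $V_1$ first in ties, gives an order. Let $U$ be a prefix with last label $\tau$, where $\tau=0$ if $U$ is empty. Then $p(U\cap V_1)\le\tau$ and $p(V_2\setminus U)\le C-\tau$. Hence $w(U)+p(V_2)\le C$. △

The *reversal* of an instance exchanges the machines and reverses the arcs. An order read backwards is an order of the reversal. A prefix $U$ then corresponds to the prefix $V\setminus U$, whose new weight is $w(U)-w(V)$. In particular, optimal orders correspond to each other.

Section 2 treats the polynomial cases, and Section 3 gives the exact algorithm for unit durations. Section 4 completes the classification.

## 2. Polynomially solvable cases

For non-isolated operations $u\in V_1$ and $v\in V_2$, put
$$c_u=p(S_u)-\min_{z\in S_u}p_z,\qquad c_v=p(T_v)-\min_{z\in T_v}p_z.$$
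Call a connected component $K$ of $G$ *simple* if it is a single vertex or if, for some $i\in\{1,2\}$,

$$\max_{z\in K\cap V_i}c_z\ \le\ \min_{z\in K\cap V_i}p_z. \tag{2}$$

The index $i$ may depend on the component. The algorithm below replaces each component by one job of Johnson's problem. Decompositions of this kind appear in [7, 11]; condition (2) ensures that nothing is lost.

*Algorithm 1.*

*Step 1.* Order each component that satisfies (2) with $i=2$ as follows. Choose $v\in K\cap V_2$ with the least $p(T_v)$, and list $T_v$ and then $v$. While some unlisted operation has a listed predecessor, list its missing predecessors and then the operation itself. For $i=1$, apply this procedure to the reversal.

*Step 2.* Concatenate these orders and the isolated vertices. First take the components with $w(K)\le0$, by nondecreasing $h(K)$. Then take the others, by nonincreasing $h(K)-w(K)$. Build the schedule as in Lemma 1.

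The values $h(K)$ are known after Step 1, by the next lemma.

**Lemma 2.** *Let $K$ be a connected precedence graph with at least one arc that satisfies (2) with $i=2$. Let $c$ be the left side of (2).*

*(a) Every nonempty closed set $U\subseteq K$ satisfies $w(K)\le w(U)$. It can be extended to $K$, one operation at a time, through closed sets of weight at most $w(U)+c$.*

*(b) We have $h(K)=\min_{v\in K\cap V_2}p(T_v)$, and Step 1 attains this height.*

**Proof:** If $U\ne K$, some arc has exactly one end in $U$. Since $U$ is closed, this end is the tail. Let $v$ be the head. Adding $T_v\setminus U$ raises the weight by at most $c_v\le c$, and adding $v$ then lowers it by $p_v\ge c$. Repeating this proves (a).

In any order, the prefix before the first operation $v$ of $V_2$ has weight at least $p(T_v)$. For the operation $v$ chosen in Step 1, the set $T_v\cup\{v\}$ has weight at most $p(T_v)-c$. By the argument for (a), no later prefix has weight above $p(T_v)$. △

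**Theorem 1.** *For arbitrary durations, if every component of $G$ is simple, Algorithm 1 finds an optimal schedule in $O(|E|+|V|\log|V|)$ arithmetic operations.*

**Proof:** We first show that every order of a simple component $K$ has a *marked* prefix with these properties:

- its weight is at least $h(K)$;
- all shorter prefixes have weight at least $0$;
- all longer prefixes have weight at least $w(K)$.

For $i=2$, mark the prefix before the first operation of $V_2$ and apply Lemma 2. Reversal preserves the first property and exchanges the other two, which settles $i=1$. For an isolated vertex, mark the heavier of its two prefixes.

Now take any order of $G$. For each component $K$, let $P_K$ be the shortest prefix whose intersection with $K$ is the marked prefix of the induced order. Number the components so that $P_{K_1}\subseteq P_{K_2}\subseteq\cdots$. The three properties, together with $h(K)\ge\max\{0,w(K)\}$, give

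$$w(P_{K_j})\ \ge\ \sum_{l<j}w(K_l)+h(K_j). \tag{3}$$

The maximum of the right side over $j$ is the height obtained by concatenating optimal orders of $K_1,K_2,\dots$. Hence some concatenation is optimal.

Up to an additive constant, this maximum is the length of the two-machine flow shop schedule for jobs with durations $(h(K_j),\,h(K_j)-w(K_j))$. Step 2 is Johnson's rule [8] for these jobs, so it minimizes the maximum. Step 1 is a graph search and Step 2 is a sort, which gives the time bound. △

## 3. An exact algorithm for unit durations

In this section all durations equal $1$. We work with the reversal and let
$$F=\{v\in V_2:|T_v|\ge3\}.$$
Call the components of $G-F$ *pieces*. Each piece is closed in $G$, and is either a single vertex or satisfies the hypothesis of Lemma 2 with $c\le1$. Thus every piece $K$ has $h(K)\le2$, and its nonempty closed subsets have weight at least $w(K)$.

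A piece is *positive* if $w(K)>0$. A positive piece has weight exactly $1$, because a single operation of $V_1$ is a closed subset. Each of its second-machine operations $v$ has two predecessors, since otherwise $w(T_v\cup\{v\})\le0$.

Number the nonpositive pieces $K_1,\dots,K_l$ by nondecreasing $h(K)$. A *state* is a pair $(I,j)$ with $I\subseteq F$ and $0\le j\le l$. Its closed set $U=U(I,j)$ consists of $I$, the pieces $K_1,\dots,K_j$, and all pieces that contain a predecessor of an element of $I$.

*Algorithm 2.* The following moves lead out of the state $(I,j)$.

*Move A*, for $j<l$. Append an optimal order of $K_{j+1}$, unless this piece is already in $U$. Go to $(I,j+1)$.

*Move B*, for $f\in F\setminus I$. Call a piece *touched* if it lies outside $U$ and meets $T_f$. First append optimal orders of the touched positive pieces that contain at least two elements of $T_f$. Then append the missing elements of $T_f$, followed by $f$. Finish the touched pieces one by one as in Lemma 2(a). Go to $(I\cup\{f\},j)$.

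*Move C*, for $I=F$. Append the order of $G-U$ given by Algorithm 1 and go to a final state.

For an integer $H$, a move is *allowed* if all sets it passes through have weight at most $H$. Find the least $H\in\{0,\dots,n\}$ for which allowed moves lead from $(\emptyset,0)$ to the final state, and output the resulting order.

**Theorem 2.** *Let all durations equal $1$. Let $k$ be the number of operations with more than two successors, or the number with more than two predecessors. An optimal schedule can be found in time $2^k(n+m)^{O(1)}$.*

**Proof:** By reversal we may assume $k=|F|$. There are $2^k(l+1)$ states besides the final one, so the time bound holds. A path of allowed moves gives an order of height at most $H$. We must show that such a path exists whenever $h(G)\le H$.

Call a closed set *extendable* if it has weight at most $H$ and can be extended to $V$, one operation at a time, through closed sets of weight at most $H$. The empty set is extendable, and moves A and B increase $|I|+j$. So it suffices to find, for each extendable $U=U(I,j)$, an allowed move to an extendable set or to the final state.

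If $I=F$, move C is allowed by Theorem 1. If move A is allowed, put $K=K_{j+1}$. Every closed set $P$ satisfies
$$w(P\cup K)=w(P)+w(K)-w(P\cap K)\le w(P),$$
so $U\cup K$ is extendable.

In the remaining case, $I\ne F$ and every nonpositive piece $K$ outside $U$ satisfies $w(U)+h(K)>H$. Fix an extension of $U$ with weights at most $H$. Let $f$ be the first element of $F$ that it adds, and let $P$ be the set reached just before $f$.

Up to $P$, the extension adds no second-machine operation of a nonpositive piece. Indeed, just before the first such operation, its piece $K$ would contribute at least $h(K)$ and every other piece outside $U$ at least $0$. The weight would exceed $H$. In particular, all pieces outside $U$ contribute nonnegative weights up to $P$.

*Move B for $f$ is allowed.* Let $t$ be the number of touched positive pieces, and let $s$ be the number of elements of $T_f$ in touched nonpositive pieces. Just before $f$, the move reaches weight
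$$w(U)+t+s\le w(P)\le H.$$
Suppose it begins by appending $t'\ge1$ whole pieces. During that stage the weight is at most $w(U)+t'+1$. This is at most $w(U)+t+s$ unless $t'=t$ and $s=0$.

In that exceptional case, consider the first moment of the fixed extension at which each of the $t$ pieces has received at least two first-machine operations. This happens no later than $P$. One of the pieces then contributes exactly $2$, and each of the others at least $1$. So again $w(U)+t'+1\le H$.

After $f$, the weight is at most $H-1$. By Lemma 2(a), it stays at most $H$ while the touched pieces are finished.

*The resulting set $U'$ is extendable.* Every closed set $P'\supseteq P\cup\{f\}$ meets all touched pieces, so $w(P'\cup U')\le w(P')$. Hence $P\cup U'$ is extendable and has weight at most $H-1$.

Each component of the graph induced by $P\setminus U'$ is a single first-machine operation or a nonempty closed subset of a positive piece. It has weight at least $1$ and, by Lemma 2(b), an order of height at most $2$. Appending these components one by one leads from $U'$ to $P\cup U'$ through weights at most $w(P\cup U')+1\le H$. △

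## 4. NP-hard cases

We now construct hard instances for parameters that violate (1), that is,

$$a<(d-1)b,\qquad b<(r-1)a. \tag{4}$$

After rescaling time, $a$ and $b$ are coprime. An infinite degree bound can be replaced by a finite one that still satisfies (4).

**The block.** Divide $[0,ab]$ into $b$ intervals of length $a$, and regard them as first-machine operations. Divide it also into $a$ intervals of length $b$, and regard these as second-machine operations. Draw an arc from an interval of the first kind to one of the second whenever their overlap has positive length. Call this precedence graph the *block* $Q$. It is the support of the north-west corner solution of a transportation problem.

**Lemma 3.** *We have $w(Q)=0$, and every nonempty proper closed subset of $Q$ has weight at least $1$. There are first-machine operations $u_1,u_2$ and second-machine operations $v_1,v_2$ in $Q$, not necessarily distinct, such that the degree bounds $d,r$ hold after adding, for both $i=1$ and $i=2$, an arc leaving $u_i$ and an arc entering $v_i$.*

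**Proof:** Each machine has load $ab$, so $w(Q)=0$. By coprimality, the two divisions share no interior point. Hence $Q$ is connected and has $a+b-1$ arcs.

Label each arc by the length of its overlap, a positive integer. The weight of a closed set is the sum of the labels of the arcs leaving it. By connectivity, this sum is at least $1$ for a nonempty proper closed subset.

An interval of length $a<(d-1)b$ has at most $d-1$ multiples of $b$ in its interior, so its out-degree is at most $d$. The total unused out-degree is
$$db-(a+b-1)=(d-1)b-a+1\ge2.$$
This gives $u_1,u_2$. The argument for $v_1,v_2$ is symmetric. △

Let $Q_0$ be a closed subset of $Q$ of least weight among those that contain $u_1$ but not $v_1$. Such subsets exist, for example $\{u_1\}$. Put $\lambda=w(Q_0)$. This is a constant integer with $1\le\lambda\le a$.

**The construction.** Let $\Gamma$ be a digraph without loops, with parallel arcs permitted. For a vertex set $X$, let $\operatorname{cut}(X)$ be the number of arcs entering $X$. The *directed cutwidth* $\operatorname{cw}(\Gamma)$ is the minimum, over all listings of the vertices, of the largest cut of a prefix. Isolated vertices do not affect it and are discarded. Let $\delta_i$ be the number of arcs incident with vertex $i$, let $\Delta=\max_i\delta_i$, and put $L_i=\lambda\delta_i$.

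We assemble a precedence graph $G_\Gamma$ from copies of $Q$.

*Rows.* Each arc $(i,j)$ of $\Gamma$ gets a row, consisting of $L_i$ blocks owned by $i$, one *middle* block, and $L_j$ blocks owned by $j$, in that sequence. An arc leads from $u_1$ in each block of the row to $v_1$ in the next.

*Columns.* For $1\le l\le L_i$, the $l$-th column of $i$ consists of the $l$-th block owned by $i$ in each of the $\delta_i$ rows at $i$. If $\delta_i\ge2$, arrange these blocks cyclically and draw an arc from $u_2$ in each to $v_2$ in the next.

All arcs lead from first-machine to second-machine operations. By Lemma 3, $G_\Gamma$ belongs to $D(d,r;a,b)$. It has $O(\sum_i\delta_i^2)$ operations.

Replacing vertices by grids is a familiar way to reduce degrees in layout problems; see [10]. For $a=b=1$ the block is a single arc, as in the correspondence with directed pathwidth used in [4].

**Lemma 4.** $\ \lambda\operatorname{cw}(\Gamma)\le h(G_\Gamma)\le\lambda\operatorname{cw}(\Gamma)+2ab\Delta.$

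**Proof:** *Lower bound.* Let $U$ be closed. Call a block or column *full* if it lies in $U$, and *empty* if it is disjoint from $U$. Call the other blocks *partial*. By Lemma 3, every block contributes at least $0$ to $w(U)$, and a partial block contributes at least $1$. We make two observations.

First, a column without partial blocks is full or empty. Otherwise its cycle would contain an arc from an empty block to a full one.

Second, a row in which an empty block comes before a full block contributes at least $\lambda$. To see this, take the first block after the empty one whose $u_1$ lies in $U$. The copy of $u_1$ in the preceding block is outside $U$, so the chosen block has $v_1\notin U$. It therefore contributes at least $\lambda$.

Let $X(U)$ be the set of vertices of $\Gamma$ that have a full column. Let $Z$ be the set of vertices that have a partial block in every column. The rows of arcs incident with $Z$ contain at least $\lambda\sum_{i\in Z}\delta_i$ partial blocks. Together these rows contribute at least $\lambda$ times their number.

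Consider any other arc $(i,j)$ that enters $X(U)$. Since $i\notin X(U)\cup Z$, the first observation gives $i$ an empty column. Vertex $j$ has a full column. By the second observation, the row of $(i,j)$ contributes at least $\lambda$. Summing over rows gives
$$w(U)\ge\lambda\operatorname{cut}(X(U)).$$
As $U$ runs through the prefixes of an order, $X(U)$ grows from the empty set to the whole vertex set, by at most one vertex at a time. The lower bound follows.

*Upper bound.* For a vertex set $X$, define $U_X$ as follows. Blocks owned by vertices of $X$ are full, and blocks owned by other vertices are empty. From the middle block of $(i,j)$, take

- all of $Q$ if $i\in X$;
- the subset $Q_0$ if $i\notin X$ and $j\in X$;
- nothing if $i,j\notin X$.

The set $U_X$ is closed, grows with $X$, and has weight $\lambda\operatorname{cut}(X)$.

We pass from $U_X$ to $U_{X\cup\{i\}}$ in three stages. First add the required first-machine operations of middle blocks. This raises the weight by at most $ab\delta_i$. Next add columns $1,\dots,L_i$ of $i$ in turn, taking the first-machine operations of each column before its second-machine operations. Each column raises the weight by at most $ab\delta_i$ and then restores it. Finally add the required second-machine operations of middle blocks.

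A predecessor of an operation in a column lies in that column, in the preceding column, or in a middle block. So all intermediate sets are closed. Their weights are at most $\lambda\operatorname{cut}(X)+2ab\Delta$. Following an optimal listing of $\Gamma$ proves the upper bound. △

To exclude approximation schemes we use the following consequence of Khot's quasi-random PCP theorem. Its use for ordering problems goes back to Ambühl, Mastrolilli and Svensson [2].

**Khot's theorem [9].** *For every $\varepsilon>0$ there are an integer $q$ and constants $0\le\beta<\alpha\le1$ with the following property. From a SAT instance of size $\nu$, one can construct in time $2^{O(\nu^\varepsilon)}$ a set $W$ of even size and a list of $q$-tuples over $W$. Each entry of a random tuple from the list is uniformly distributed on $W$. If $\pi(X)$ denotes the fraction of tuples contained in $X\subseteq W$, then:*

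- *for a satisfiable instance, $\pi(X_0)\ge\alpha$ for some $X_0$ with $|X_0|=|W|/2$;*
- *for an unsatisfiable instance, $\pi(X)\le\beta$ for every $X$ with $|X|=|W|/2$.*

In [9], $W$ is the set of proof positions and the tuples are the verifier's queries. There $q$ is large, $\alpha=(1-O(1/q))2^{1-q}$ and $\beta=2^{-q}+2^{-20q}$. We allow the construction to be randomized, with error probability at most $1/10$.

We can now prove the main result.

**Theorem 3.** *Fix positive integers $a,b$ and bounds $d,r\in\{1,2,\dots,\infty\}$, and consider $F2|CD|C_{\max}$ on the class $D(d,r;a,b)$.*

*(i) If $a\ge(d-1)b$ or $b\ge(r-1)a$, the problem is solvable in time $O(|V|+|E|)$.*

*(ii) Otherwise it is strongly NP-hard.*

*(iii) In case (ii) it has no PTAS, unless for every $\varepsilon>0$ SAT instances of size $\nu$ can be decided in bounded-error randomized time $2^{O(\nu^\varepsilon)}$.*

**Proof:** (i) If $a\ge(d-1)b$, then $c_u\le(d-1)b\le a$ for every non-isolated $u\in V_1$, so all components are simple. The other case is symmetric. Apply Theorem 1. The keys in Step 2 are integers of magnitude $O(|V|)$, so they can be sorted in linear time.

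(ii) We reduce from unweighted maximum cut, using the complementation idea of Garey, Johnson and Stockmeyer [6]. Take a graph with $\nu$ vertices and maximum cut $\mu\le\nu^2$. Put $t=33ab\nu$. Replace each vertex by $t$ independent copies and each edge by a complete bipartite graph.

The new maximum cut is $t^2\mu$. Keeping the copies of each vertex together attains this value. Conversely, given any cut, choosing one random copy of each vertex gives a cut of the original graph whose expected size is smaller by the factor $t^2$.

Add $7\nu t$ isolated vertices, so that there are $N=8\nu t$ vertices in all. Form $\Gamma$ by joining every two distinct non-adjacent vertices with arcs in both directions. If $e(X)$ is the number of edges of the undirected graph that leave $X$, then
$$\operatorname{cut}(X)=|X|(N-|X|)-e(X).$$
The middle prefix of any listing has cut at least $N^2/4-t^2\mu$.

Now list one side of a maximum cut, then the added vertices, then the other side. A prefix ending among the added vertices has cut at most $N^2/4-t^2\mu$. Every other prefix satisfies $\min\{|X|,N-|X|\}\le\nu t$, so its cut is at most $8\nu^2t^2\le N^2/4-t^2\mu$. Thus
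$$\operatorname{cw}(\Gamma)=N^2/4-t^2\mu.$$

We have $\Delta\le2N$, so $2ab\Delta\le32ab\nu t\le\lambda t^2-t$. For an integer $z$, put $C_z=p(V_2)+\lambda(N^2/4-t^2(z-1))$. Lemmas 1 and 4, applied to $G_\Gamma$, give

$$\mu\ge z\ \Rightarrow\ C^*_{\max}\le C_z-t,\qquad \mu<z\ \Rightarrow\ C^*_{\max}\ge C_z. \tag{5}$$

The construction takes polynomial time and uses fixed durations. This proves (ii).

(iii) Fix $\varepsilon$, apply Khot's theorem, and put $N=|W|$. We may assume that $N$ exceeds any given constant, since otherwise all subsets of $W$ can be examined. Put
$$\gamma=\frac{\alpha-\beta}{2},\qquad \kappa=\left\lceil\frac{(q+1)^2}{\gamma}\right\rceil,\qquad M=\left\lceil\frac{32(\kappa+1)^2}{\gamma^2}\right\rceil N.$$
Implied constants below may depend on $\varepsilon,a,b$.

Starting from the vertex set $W$, build $\Gamma$ by $M$ independent trials. In each trial:

- create a new vertex $z$, choose a random tuple, and draw an arc from each of its entries to $z$;
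- draw an arc from $z$ to an independent uniform element $j\in W$;
- draw $\kappa$ arcs with independent uniform ends in $W$, discarding loops.

For $X\subseteq W$, let $\widehat X$ consist of $X$ and the new vertices whose tuples lie in $X$. The arcs at a new vertex $z$ contribute $1$ to $\operatorname{cut}(\widehat X)$ if $j\in X$ and the tuple is not contained in $X$. Otherwise they contribute $0$. In the former case they contribute at least $1$ on whichever side $z$ is placed. So $\widehat X$ has the least cut among the sets whose intersection with $W$ is $X$.

The contribution of one trial to $\operatorname{cut}(\widehat X)$ lies in $[0,\kappa+1]$. With $x=|X|/N$, its mean is
$$\varphi(X)=\kappa x(1-x)+x(1-\pi(X)).$$
By Hoeffding's inequality and a union bound, with probability at least $1-2^{N+1}e^{-N}$,

$$|\operatorname{cut}(\widehat X)-M\varphi(X)|\le\gamma M/8\quad\text{for all }X\subseteq W. \tag{6}$$

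The degree of each $i\in W$ is a sum of $M$ independent bounded variables with means $O(1/N)$, so $\mathbb E\,\delta_i^2=O(1)$. New vertices have degree $q+1$. By Markov's inequality, $\sum_i\delta_i^2=O(N)$ with probability at least $9/10$. Assume that this bound and (6) both hold. Then $G_\Gamma$ has $O(N)$ operations, and $\Delta=O(\sqrt N)$. Put $\varphi_0=\kappa/4+(1-\alpha)/2$.

Suppose the SAT instance is unsatisfiable. Every listing of $\Gamma$ has a prefix that meets $W$ in a set $X$ of size $N/2$. For this set, $\varphi(X)\ge\varphi_0+\gamma$. Hence
$$\operatorname{cw}(\Gamma)\ge M(\varphi_0+7\gamma/8).$$

Suppose it is satisfiable. List $W$ with $X_0$ first. Let $X$ be a prefix and put $\eta=|x-1/2|$. The sets $X$ and $X_0$ differ in $\eta N$ elements, so uniformity of the entries gives $\pi(X)\ge\alpha-q\eta$. Therefore
$$\varphi(X)\le\varphi_0-\kappa\eta^2+(q+1)\eta\le\varphi_0+\frac{(q+1)^2}{4\kappa}\le\varphi_0+\frac\gamma4.$$
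After each element of $W$, insert the new vertices whose tuples it completes. Every prefix of the resulting listing differs from one of these sets $\widehat X$ by at most $\Delta$ new vertices. Hence
$$\operatorname{cw}(\Gamma)\le M(\varphi_0+3\gamma/8)+(q+1)\Delta.$$

Put $C=p(V_2)+\lambda M(\varphi_0+\gamma/2)$, so that $C=O(M)$. For large $N$, Lemmas 1 and 4 give $C^*_{\max}\le C$ in the satisfiable case and $C^*_{\max}\ge C+3\lambda\gamma M/8$ in the unsatisfiable case. These bounds differ by at least a constant factor greater than $1$. A PTAS would distinguish them in time $2^{O(\nu^\varepsilon)}$, and the total error probability is below $1/3$. △

For unit durations, the problem is thus solvable in linear time when $\min\{d,r\}\le2$, and is NP-hard already when no vertex has degree above three. The same threshold applies when, as in [13], the number of successors is prescribed exactly.

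**Corollary.** *Fix positive integers $d,a,b$. Consider the instances with duration $a$ on $M_1$ and $b$ on $M_2$ in which every first-machine operation has exactly $d$ successors. They are solvable in linear time if $a\ge(d-1)b$. Otherwise conclusions (ii) and (iii) of Theorem 3 hold for them.*

**Proof:** The first claim follows from Theorem 3(i). For the second, take the instances $G_\Gamma$ built for $D(d,\infty;a,b)$. Add $d$ second-machine operations, and join each first-machine operation to as many of them as it needs to have $d$ successors. The optimum does not decrease. It increases by at most $db$, since the new operations can be performed last. For large inputs, this constant is negligible compared with the gap in (5) and the gap in part (iii). △
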